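\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\newcommand{\cI}{\mathcal I}

\begin{document}
\title{Relaxation-uniform error estimates for the Euler scheme of high-index saddle dynamics under a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The explicit Euler scheme of index-$k$ saddle dynamics is known to be first-order accurate in the step size $\tau$, with a constant that grows exponentially with the terminal time and with the relaxation parameter $\gamma$ of the directional vectors. We prove a first-order estimate for the position whose constant is independent of $\gamma$. We assume a Lipschitz force and Hessian, a gap after the $k$-th Hessian eigenvalue along the pathway defined by exact eigenvectors, a rank condition that almost all initial directions satisfy, and a bound $\gamma\tau\le h_0$. If that pathway ends at a nondegenerate index-$k$ saddle point and $\gamma$ is large, the estimate holds for all time. If $k=1$, or if the initial directions are close enough to the eigenspace, $h_0$ can be any number below $2/D$, where $D$ is the largest width of the Hessian spectrum along the pathway. This threshold is sharp, and neither the gap nor the rank condition can be dropped. For small $h_0$ the estimates extend to non-gradient systems.
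\end{abstract}

\section{Introduction}
Saddle points organize the transitions between the stable states of an energy $E$. The gentlest ascent dynamics \cite{EZ} searches for those of Morse index one, and the high-index saddle dynamics (HiSD) \cite{YZZ} for those of any prescribed index $k$. In HiSD a position $x$ follows the force reflected along $k$ directions $v_1,\dots,v_k$, which relax at a rate $\gamma$ towards the lowest eigenvectors of the Hessian. The trajectories provide the connections in a solution landscape \cite{YinPRL}, so the accuracy of the whole computed pathway matters.

L.~Zhang, P.~Zhang and X.~Zheng \cite{ZZZ} analyzed the explicit Euler scheme with Gram--Schmidt orthonormalization. For a Lipschitz force and Hessian and a small step size $\tau$ they proved
\begin{equation}\label{old}
\|x(t_n)-x_n\|+\sum_{i=1}^k\|v_i(t_n)-v_{i,n}\|\le Q\tau,\qquad t_n=n\tau\le T<\infty .
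\end{equation}
Later work treats dimer approximations under local Lipschitz conditions \cite{ZZZdimer}, the dependence on the index for dynamics on the sphere \cite{ZZZsphere}, semi-implicit and multiplier-free schemes \cite{Semi,ZZZund}, and semilinear elliptic problems \cite{ZZZhu}. A second line of research concerns stability and local convergence at the target saddle point \cite{DS,HSZZ,LZCZ,SZZZ}. In \cite{HSZZ,LZCZ}, for instance, convergence rates are derived from a prescribed accuracy of the computed eigenvectors.

In (\ref{old}) the parameter $\gamma$ is fixed, and the Gronwall argument produces a constant that is exponential in $\gamma T$. Yet there is good reason to take $\gamma$ large, since the directions are meant to follow the eigenvectors. If each step is to make a fixed amount of progress on the eigenvalue problem, then $\gamma\tau$ must be of order one. The Gronwall bound, in contrast, becomes uninformative once $\gamma$ exceeds a multiple of $\ln(1/\tau)$. We are not aware of a pathway error estimate for HiSD that covers the range in between.

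We prove such an estimate for the scheme of \cite{ZZZ}, with the same regularity of $E$. Suppose that the $k$-th and $(k+1)$-th Hessian eigenvalues stay apart along the pathway defined by exact eigenvectors, and that the initial directions satisfy a rank condition, as almost all do. Theorem \ref{main} gives
\[
\|x(t_n)-x_n\|\le Q\tau e^{-ct_n}\qquad\text{whenever }\gamma\tau\le h_0,
\]
with $Q,c,h_0>0$ independent of $\gamma$ and $\tau$. On a bounded interval this holds for every $\gamma>0$. If the pathway ends at a nondegenerate index-$k$ saddle point, it holds on $[0,\infty)$ for all large $\gamma$. The span of the directions obeys the same estimate up to an initial layer term, and the first $k$ eigenvalues may coincide or cross each other. If they are simple and the directions start at the corresponding eigenvectors, the full estimate (\ref{old}) is uniform in the same sense. For $k=1$, or under an explicit closeness condition on the initial directions, $h_0$ can be any number below $2/D$, where $D$ is the largest width of the Hessian spectrum along the pathway.

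Four examples show why these hypotheses appear. First-order accuracy can fail at $\gamma\tau=2/D$, and convergence can fail above this value. Without the rank condition the best constant in (\ref{old}) can be exponential in $\gamma$, even for a quadratic energy. After the gap has closed, the scheme with $\gamma\tau$ fixed may not converge at all, and at a conical intersection of eigenvalues the position error can be as large as a multiple of $\tau^{1/2}$.

The separation into slow motion and an initial layer is classical in singular perturbation theory; see \cite[Chapter VI]{HW}, which also gives uniform estimates for implicit Runge--Kutta methods. The use of a stable equilibrium to continue an error estimate to infinite time is classical too \cite{SH}. For $k=1$, Levitt and Ortner \cite{LO} studied the continuous dynamics with fast relaxation, its limit, and its behavior at eigenvalue intersections. Two points need new arguments here. First, with a single gap the directional vectors need not have an isolated attracting state, while the numerical update of their span, unlike the exact one, depends on the vectors themselves. We show that this dependence is proportional to the eigenspace residual. Second, large steps are not perturbations of the flow. We treat them by an exact formula for the change of the Rayleigh trace in one step.

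Section 2 states the problem and the assumptions. Section 3 studies the scheme for a fixed Hessian, and Section 4 proves the error estimates. Section 5 contains the examples, Section 6 treats non-gradient systems, and Section 7 lists open questions.

\section{Formulation of high-index saddle dynamics}
Let $E\in C^2(\mathbb R^N)$, $F=-\nabla E$, $J=-\nabla^2E$ and $1\le k<N$. The index-$k$ saddle dynamics \cite{YZZ} is
\begin{equation}\label{sd}
\left\{\begin{aligned}
\frac{dx}{dt}&=\beta\Big(I-2\sum_{j=1}^kv_jv_j^\top\Big)F(x),\\
\frac{dv_i}{dt}&=\gamma\Big(I-v_iv_i^\top-2\sum_{j=1}^{i-1}v_jv_j^\top\Big)J(x)v_i,\qquad 1\le i\le k,
\end{aligned}\right.
\end{equation}
with $x(0)=x_0$ and orthonormal vectors $v_i(0)=v_{i,0}$. The frame $V=(v_1,\dots,v_k)$ stays orthonormal. Rescaling time replaces $(\beta,\gamma,\tau)$ by $(1,\gamma/\beta,\beta\tau)$ in both the dynamics and the scheme, so we set $\beta=1$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Our regularity assumption is that of \cite{ZZZ}.

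\medskip
\noindent\textbf{Assumption A:} $\|J(x)-J(y)\|+\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^N$.
\medskip

In particular $\|J\|\le L$, and $F$ grows at most linearly. Let $\lambda_1(x)\ge\dots\ge\lambda_N(x)$ be the eigenvalues of $J(x)$, and put $g_i=\lambda_i-\lambda_{i+1}$. Where $g_i(x)>0$, let $\Pi_i(x)$ be the orthogonal projector onto the invariant subspace of $\lambda_1,\dots,\lambda_i$. It is a smooth function of $J(x)$, hence Lipschitz on compact subsets of $\{g_i>0\}$. The pathway defined by exact eigenvectors is the solution of
\begin{equation}\label{lim}
\frac{d\bar x}{dt}=\big(I-2\Pi_k(\bar x)\big)F(\bar x),\qquad \bar x(0)=x_0 .
\end{equation}
We fix a terminal time $0<T\le\infty$.

\medskip
\noindent\textbf{Assumption B:} Problem (\ref{lim}) has a solution with $g_k(\bar x(t))>0$ for all finite $t\le T$. If $T=\infty$, then $\bar x(t)\to x_*$, where $F(x_*)=0$ and $\lambda_k(x_*)>0>\lambda_{k+1}(x_*)$.
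\medskip

Let $\Gamma$ be the closure of this pathway, which is compact, and let $\Gamma_r$ be its closed $r$-neighborhood. Put
\[
D=\max_{\Gamma}\,(\lambda_1-\lambda_N).
\]
We shall estimate the projectors $P_i=\sum_{j\le i}v_jv_j^\top$ for $i$ in a set $\cI$ with $k\in\cI\subset\{1,\dots,k\}$. For the position error it suffices to take $\cI=\{k\}$.

\medskip
\noindent\textbf{Assumption C:} For each $i\in\cI$ we have $g_i>0$ on $\Gamma$, and the vectors $\Pi_i(x_0)v_{1,0},\dots,\Pi_i(x_0)v_{i,0}$ are linearly independent.
\medskip

We write $\varepsilon_i=\|P_i(0)-\Pi_i(x_0)\|_F$. The largest range of step sizes will be obtained under the closeness condition
\begin{equation}\label{close}
\sum_{j=1}^i\big(\lambda_j(x_0)-v_{j,0}^\top J(x_0)v_{j,0}\big)<g_i(x_0)\qquad\text{for all }i\in\cI\text{ with }i\ge2 .
\end{equation}

\begin{remark}
None of these conditions involves $\gamma$ or the numerical solution. If $g_k(x_0)>0$, Assumption B holds for every finite $T$ before the gap first closes along (\ref{lim}). The rank condition in Assumption C excludes a null set of frames. Condition (\ref{close}) is empty for $k=1$, and it holds when each $v_{j,0}$ is an eigenvector for $\lambda_j(x_0)$.
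\end{remark}

The letters $Q$ and $c$ denote positive constants that may change from line to line. They may depend on $E$, $k$, $T$, the initial data and the bound $h_0$ on $\gamma\tau$. Unless stated otherwise, they do not depend on $\gamma$, $\tau$ or $n$.

\section{Numerical analysis for a fixed Hessian}
\subsection{Explicit Euler scheme}
Put $t_n=n\tau$ and $h=\gamma\tau$. The scheme of \cite{ZZZ} is
\begin{equation}\label{scheme}
\left\{\begin{aligned}
x_{n+1}&=x_n+\tau(I-2P_{k,n})F(x_n),\\
\tilde v_{i,n+1}&=v_{i,n}+h\big(I-v_{i,n}v_{i,n}^\top-2P_{i-1,n}\big)J(x_n)v_{i,n},\qquad1\le i\le k,\\
V_{n+1}&=\operatorname{GS}(\tilde v_{1,n+1},\dots,\tilde v_{k,n+1}).
\end{aligned}\right.
\end{equation}
Here $V_n=(v_{1,n},\dots,v_{k,n})$, $P_{i,n}=\sum_{j\le i}v_{j,n}v_{j,n}^\top$, and GS is Gram--Schmidt orthonormalization.

Given the position, the first $i$ directions evolve independently of the others. For $V\in\mathbb R^{N\times i}$ with orthonormal columns $v_j$, for $P=VV^\top$ and for $H\in\mathbb R^{N\times N}$, set
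\begin{equation}\label{b}
b(V,H)=VS+Z,\qquad Z=(I-P)HV,
\end{equation}
where $S$ is the skew-symmetric $i\times i$ matrix with $S_{jl}=v_j^\top Hv_l$ for $j>l$. The directional equations in (\ref{sd}) and (\ref{scheme}) become
\[
\frac{dV}{dt}=\gamma\,b(V,J(x)),\qquad V_{n+1}=\Psi(V_n,hJ(x_n)),\quad \Psi(V,H):=\operatorname{GS}(V+b(V,H)).
\]
The exact projectors therefore satisfy the well-known Riccati equation (see \cite{HM})
\begin{equation}\label{ric}
\frac{dP_i}{dt}=\gamma\,G(P_i,J(x)),\qquad G(P,H):=(I-P)HP+PH^\top(I-P).
\end{equation}
Note that $G=ZV^\top+VZ^\top$ and $\|G\|_F=\sqrt2\|Z\|_F$.

Since $(V+b)^\top(V+b)=I+b^\top b$, orthonormalization never breaks down and $\Psi$ is smooth. Moreover, GS fixes the manifold of orthonormal frames, and $b$ is tangent to this manifold and linear in $H$. Thus, for $\|H\|\le L$ and uniformly for bounded $h$,
\begin{equation}\label{incr}
h^{-1}\big(\Psi(V,hH)-V\big)\ \text{ is Lipschitz in }(V,H)\text{ and equals }b(V,H)+O(h).
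\end{equation}
The exact and numerical solutions are bounded on bounded intervals, by the linear growth of $F$. The usual Gronwall argument for one-step methods now recovers (\ref{old}). It gives one constant for all $0<\gamma\le\gamma_0$ and $\tau\le T$, where $\gamma_0$ and $T$ are any finite numbers.

\subsection{Auxiliary estimates}
The first lemma describes the effect of one step on the span of the directions. The matrix $S$ need not be small.

\begin{lemma}\label{step}
Let $\|H\|\le L$ and $0<h\le h_0$. Let $P$ and $P^+$ be the orthogonal projectors onto the ranges of $V$ and $\Psi(V,hH)$. Then
\begin{equation}\label{cons}
\|P^+-P-hG(P,H)\|_F\le Qh^2\|G(P,H)\|_F .
\end{equation}
If $H$ is symmetric, $\Delta=\lambda_{\max}(H)-\lambda_{\min}(H)$ and $h\Delta\le2$, then
\begin{equation}\label{mono}
\tr\big((P^+-P)H\big)\ge c\,(2-h\Delta)\,h\,\|G(P,H)\|_F^2 .
\end{equation}
\end{lemma}
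\begin{proof}
As $S$ is skew-symmetric, $I+hS$ has an inverse of norm at most one. Hence $V(I+hS)+hZ$ has the same range as $V+X$, where
\[
X=hZ(I+hS)^{-1},\qquad V^\top X=0,\qquad ch\|Z\|_F\le\|X\|_F\le h\|Z\|_F .
\]
It follows that
\[
P^+=(V+X)(I+X^\top X)^{-1}(V+X)^\top=P+XV^\top+VX^\top+O(\|X\|_F^2).
\]
Since $X-hZ=-hXS$, and $S$ and $Z$ are bounded, we obtain (\ref{cons}).

Next take a singular value decomposition $X=\sum_j\tan\theta_j\,u_j\omega_j^\top$ over the nonzero singular values, and put $w_j=V\omega_j$. The $u_j$ are orthogonal to the range of $V$. Complete the $w_j$ to an orthonormal basis of this range. Replacing each $w_j$ by $\cos\theta_j\,w_j+\sin\theta_j\,u_j$ and keeping the added vectors gives an orthonormal basis of the range of $V+X$. Because $\omega_j^\top S\omega_j=0$,
\[
h\,u_j^\top Hw_j=h\,u_j^\top Z\omega_j=u_j^\top X(I+hS)\omega_j=\tan\theta_j .
\]
Computing the traces in these two bases gives the identity
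\[
\tr\big((P^+-P)H\big)=\sum_j\sin^2\theta_j\Big(\frac2h-w_j^\top Hw_j+u_j^\top Hu_j\Big).
\]
Each bracket is at least $2/h-\Delta$, and $\sum_j\sin^2\theta_j\ge\|X\|_F^2/(1+\|X\|^2)\ge ch^2\|Z\|_F^2$. This proves (\ref{mono}).
\end{proof}

The first two inequalities below are of a kind familiar from the analysis of the block Rayleigh quotient; see \cite{AV}.

\begin{lemma}\label{geom}
Let $H$ be symmetric with $\|H\|\le L$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. Suppose $g=\lambda_i-\lambda_{i+1}>0$, put $\Delta=\lambda_1-\lambda_N$, and let $\Pi$ be the spectral projector of $\lambda_1,\dots,\lambda_i$. For orthogonal projectors $P,\hat P$ of rank $i$, put $d(P)=\tr((\Pi-P)H)$ and $\rho=\|P-\Pi\|+\|\hat P-\Pi\|$. Then, for $h>0$,
\begin{gather}
\tfrac g2\|P-\Pi\|_F^2\le d(P)\le\tfrac\Delta2\|P-\Pi\|_F^2,\label{quad}\\
\|G(P,H)\|_F\ge(g-d(P))\|P-\Pi\|_F,\label{pl}\\
\begin{split}
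&\big\|P-\hat P+h\big(G(P,H)-G(\hat P,H)\big)\big\|_F\\
&\qquad\qquad\le\big(\max\{1-hg,\,h\Delta-1\}+Qh\rho\big)\|P-\hat P\|_F .
\end{split}\label{contr}
\end{gather}
\end{lemma}
\begin{proof}
Work in an orthonormal eigenbasis of $H$. Then
\[
a:=\tfrac12\|P-\Pi\|_F^2=\sum_{j\le i}(1-P_{jj})=\sum_{l>i}P_{ll},\qquad d(P)=\sum_{j\le i}\lambda_j(1-P_{jj})-\sum_{l>i}\lambda_lP_{ll},
\]
which gives (\ref{quad}).

The eigenvalues $m_j\in[0,1]$ of the upper left $i\times i$ block of $P$ satisfy $\sum_j(1-m_j)=a$, so $m_j\ge1-d(P)/g$. Using $P^2=P$ and $\tr(PG)=0$, we find
\[
\tr\big((\Pi-P)G(P,H)\big)=2\sum_{j\le i<l}(\lambda_j-\lambda_l)P_{jl}^2\ge2g\sum_jm_j(1-m_j)\ge2(g-d(P))a .
\]
The Cauchy--Schwarz inequality yields (\ref{pl}).

Finally let $\delta=P-\hat P$. From $\delta=P\delta+\delta\hat P$ we get $\|\delta-\Pi\delta-\delta\Pi\|_F\le\rho\|\delta\|_F$. The two diagonal blocks of $\delta$ therefore have norm at most $\rho\|\delta\|_F$. Consequently
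\[
G(P,H)-G(\hat P,H)=H\delta+\delta H-2\delta H\Pi-2\Pi H\delta+O(\rho\|\delta\|_F)=-\mathcal L\delta+O(\rho\|\delta\|_F),
\]
where $\mathcal L$ multiplies the entries $(j,l)$ and $(l,j)$ with $j\le i<l$ by $\lambda_j-\lambda_l$, and all other entries by $g$. All these factors lie in $[g,\Delta]$, and (\ref{contr}) follows.
\end{proof}

\begin{lemma}\label{frozen}
Under Assumptions A--C there exist $h_0\in(0,2/D)$ and $r>0$ with the following property. Let $i\in\cI$, $x\in\Gamma_r$ and $h\le h_0$. Let $V^{m+1}=\Psi(V^m,hJ(x))$, and let $P^m$ be the orthogonal projector onto the span of the first $i$ columns of $V^m$. If either $\|P^0-\Pi_i(x)\|_F\le r$ or $(x,V^0)=(x_0,V_0)$, then
\begin{equation}\label{fr}
\|P^m-\Pi_i(x)\|_F\le Qe^{-cmh}\|P^0-\Pi_i(x)\|_F,\qquad m\ge0 .
\end{equation}
If (\ref{close}) holds, every $h_0\in(0,2/D)$ is admissible.
\end{lemma}
\begin{proof}
Given $h_0<2/D$, choose $r$ so small that
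\begin{equation}\label{tube}
g_i\ge c\ \ (i\in\cI),\qquad h_0(\lambda_1-\lambda_N)\le2-c\qquad\text{on }\Gamma_r .
\end{equation}
Use the notation of Lemma \ref{geom} with $H=J(x)$. If $d(P^m)\le\theta g$ for a fixed $\theta<1$, then (\ref{mono}), (\ref{pl}) and (\ref{quad}) give $d(P^{m+1})\le(1-ch)d(P^m)$. By induction and (\ref{quad}), estimate (\ref{fr}) holds whenever $d(P^0)\le\theta g$. After $r$ is reduced, this covers the first alternative. It also covers $(x_0,V_0)$ when $d(P^0)<g$, which is the inequality in (\ref{close}).

Now let $(x,V^0)=(x_0,V_0)$ and $i=1$. Up to normalization, a step multiplies the $j$-th eigencomponent of the first column $v$ by $\alpha_j=1+h(\lambda_j-v^\top Hv)$. We have $1\le\alpha_1\le3$ and, for $j\ge2$,
\[
\alpha_1-\alpha_j\ge hg,\qquad\alpha_1+\alpha_j\ge2-h_0D .
\]
The tangent of the angle between $v$ and the first eigenspace is finite by Assumption C, and each step multiplies it by at most $1-ch$. This gives (\ref{fr}) and proves the last assertion.

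In the remaining case $d(P^0)\ge g$, so $\varepsilon_i>0$. Consider $dV/ds=b(V,H)$ for the first $i$ columns. Since $b(V,H)=HV-V(V^\top HV-S)$, the range of $V(s)$ is the image of the initial range under $e^{sH}$. By Assumption C it converges to the range of $\Pi$. Choose $s_0$ such that $d\le g/4$ along this solution for $s\ge s_0$. By (\ref{incr}), the iterates converge to this solution on $[0,s_0+1]$ as $h\to0$. After $h_0$ is reduced, we thus have $d(P^m)\le g/2$ at $m=\lceil s_0/h\rceil$. The first paragraph applies from then on, and the earlier steps are covered by enlarging $Q$.
\end{proof}

From now on $h_0$ and $r$ are as in Lemma \ref{frozen} and satisfy (\ref{tube}).

\section{Numerical analysis for index-$k$ saddle dynamics}
\subsection{Auxiliary estimates}
If $T=\infty$, the matrix $A_*=(I-2\Pi_k(x_*))J(x_*)$ is symmetric with spectrum in $[-L,-\mu]$ for some $\mu>0$. Hence there is $r_1>0$ such that
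\begin{equation}\label{sink}
\big\|y-z+\tau(I-2P)(F(y)-F(z))\big\|\le(1-\mu\tau/2)\|y-z\|
\end{equation}
whenever $\tau\le1/L$ and $\|y-x_*\|$, $\|z-x_*\|$ and $\|P-\Pi_k(x_*)\|$ are at most $r_1$. Indeed, $(I-2P)(F(y)-F(z))$ differs from $A_*(y-z)$ by $O(r_1\|y-z\|)$. Since $\tau\le h_0/\gamma$, the restriction on $\tau$ holds for large $\gamma$.

We next show that the numerical and the exact solution both follow the eigenspaces.

\begin{lemma}\label{track}
Under Assumptions A--C there is $\gamma_0\ge1$ such that, for $\gamma\ge\gamma_0$, $h\le h_0$, $t_n\le T$ and $i\in\cI$, we have $x_n\in\Gamma_r$ and
\begin{gather}
\|x_n-\bar x(t_n)\|\le Q\gamma^{-1},\qquad\|F(x_n)\|\le Qe^{-ct_n},\label{tr1}\\
\|P_{i,n}-\Pi_i(x_n)\|_F\le Q\eta_i(t_n),\qquad\eta_i(t):=\gamma^{-1}e^{-ct}+\varepsilon_ie^{-c\gamma t}.\label{tr2}
\end{gather}
The same statements hold for $x(t)$ and $P_i(t)$ at all finite $t\le T$.
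\end{lemma}
\begin{proof}
\emph{Step 1: the projectors.} Consider the iteration for as long as the positions remain in $\Gamma_r$, and put $y_n=\|P_{i,n}-\Pi_i(x_n)\|_F$. With the constants of (\ref{fr}), choose $s_1$ such that $Qe^{-cs_1}\le1/2$ and $Qe^{-cs_1}\varepsilon_i\le r/2$. Divide the steps into blocks of length $m=\lceil s_1/h\rceil$, so that $s_1\le mh\le s_1+h_0$. Let $\Phi_l$ be the maximum of $\|F(x_n)\|$ over the indices under consideration in the block $lm\le n\le(l+1)m$.

Within this block the position moves by at most $m\tau\Phi_l\le Q\gamma^{-1}\Phi_l$. Compare $V_n$ with the iteration that starts from $V_{lm}$ and uses the fixed matrix $J(x_{lm})$. By (\ref{incr}) and the discrete Gronwall inequality, they differ by at most $Q\gamma^{-1}\Phi_l$. If $l=0$ or $y_{lm}\le r$, Lemma \ref{frozen} and the Lipschitz continuity of $\Pi_i$ give, within the block,
\begin{equation}\label{block}
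y_n\le Qy_{lm}+Q\gamma^{-1}\Phi_l,\qquad y_{(l+1)m}\le\tfrac12\min\{y_{lm},r\}+Q\gamma^{-1}\Phi_l .
\end{equation}
Since $\Phi_l\le Q$, for large $\gamma$ we get $y_{lm}\le r$ for all $l\ge1$ by induction. Iterating (\ref{block}) gives
\begin{equation}\label{rough}
y_n\le Q\big(\gamma^{-1}+\varepsilon_ie^{-c\gamma t_n}\big).
\end{equation}

\emph{Step 2: the position.} Put $\bar x_n=\bar x(t_n)$ and $a_n=\|x_n-\bar x_n\|$. Suppose $a_j\le r_2$ for $j\le n$, where $r_2\le r$ is fixed below. The local Euler error of (\ref{lim}) is $O(\tau^2)=O(\tau/\gamma)$. By (\ref{rough}) with $i=k$,
\[
\begin{split}
a_{n+1}\le{}&\big\|x_n-\bar x_n+\tau(I-2\Pi_k(\bar x_n))(F(x_n)-F(\bar x_n))\big\|\\
&+Q\tau\|F(x_n)\|a_n+Q\tau\big(\gamma^{-1}+e^{-c\gamma t_n}\big).
\end{split}
\]
The first two terms are together at most $(1+Q\tau)a_n$. If $T<\infty$, take $r_2=r$. If $T=\infty$, then by (\ref{sink}) and $F(x_*)=0$ we can fix $r_2$ and a time $T_1$ such that these terms are at most $(1-\mu\tau/4)a_n$ for $t_n\ge T_1$. Since $\tau\sum_ne^{-c\gamma t_n}\le Q/\gamma$, in both cases $a_{n+1}\le Q/\gamma$ with $Q$ independent of $n$. This is at most $r_2$ for large $\gamma$. By induction all iterates lie in $\Gamma_r$, and the first bound in (\ref{tr1}) holds.

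\emph{Step 3: decay.} The second bound in (\ref{tr1}) is trivial if $T<\infty$. If $T=\infty$, enlarge $T_1$ and $\gamma_0$ so that (\ref{sink}) applies with $y=x_n$, $z=x_*$ and $P=P_{k,n}$ for $t_n\ge T_1$. Then $\|x_n-x_*\|\le Qe^{-ct_n}$, and the bound follows. We may now insert $\Phi_l\le Qe^{-ct_{lm}}$ in (\ref{block}). For large $\gamma$ we have $e^{cm\tau}\le3/2$, and iteration gives (\ref{tr2}).

Finally, fix $\gamma$ and $t$, and let $\tau=t/n\to0$. The scheme converges by (\ref{old}), and the constants above do not depend on $\tau$. The bounds therefore pass to the exact solution.
\end{proof}

\subsection{Error estimates}
The triangle inequality and Lemma \ref{track} bound the position error by $Q/\gamma$. The main theorem gains the missing factor $h=\gamma\tau$.

\begin{theorem}\label{main}
Suppose Assumptions A--C hold. There exist $h_0,\gamma_0,c,Q>0$, independent of $\gamma$, $\tau$ and $n$, such that for $\gamma\ge\gamma_0$, $\gamma\tau\le h_0$ and $t_n\le T$ the scheme (\ref{scheme}) satisfies
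\begin{align}
\|x(t_n)-x_n\|&\le Q\tau e^{-ct_n},\label{ex}\\
\|P_i(t_n)-P_{i,n}\|_F&\le Q\tau\big(e^{-ct_n}+\gamma\varepsilon_ie^{-c\gamma t_n}\big),\qquad i\in\cI.\label{eP}
\end{align}
If $T<\infty$, the restriction $\gamma\ge\gamma_0$ can be omitted. If (\ref{close}) holds, $h_0$ can be any number in $(0,2/D)$.
\end{theorem}
\begin{proof}
For $T<\infty$ the range $\gamma\le\gamma_0$ is covered by the statement following (\ref{incr}). We may therefore assume that $\gamma$ is large. Fix $i\in\cI$ and write
\[
p_n=\|x(t_n)-x_n\|,\qquad q_n=\|P_i(t_n)-P_{i,n}\|_F .
\]

\emph{Step 1: local errors.} Since $G(\Pi_i(x),J(x))=0$, Lemma \ref{track} gives
\begin{equation}\label{res}
\|G(P_i(t),J(x(t)))\|_F\le Q\eta_i(t),\qquad\|G(P_{i,n},J(x_n))\|_F\le Q\eta_i(t_n).
\end{equation}
By (\ref{ric}) and (\ref{tr1}), both $P_i(t)$ and $x(t)$ are Lipschitz on $[t_n,t_{n+1}]$ with constant $Q\gamma\eta_i(t_n)$. Integrating (\ref{sd}) and (\ref{ric}) over this interval, and using (\ref{cons}) for the scheme, we obtain
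\begin{align}
x(t_{n+1})&=x(t_n)+\tau(I-2P_k(t_n))F(x(t_n))+O(\tau h\eta_k(t_n)),\label{l1}\\
P_i(t_{n+1})&=P_i(t_n)+hG(P_i(t_n),J(x(t_n)))+O(h^2\eta_i(t_n)),\label{l2}\\
P_{i,n+1}&=P_{i,n}+hG(P_{i,n},J(x_n))+O(h^2\eta_i(t_n)).\label{l3}
\end{align}

\emph{Step 2: recursion for the projectors.} By (\ref{tube}) there is $\kappa>0$ with $\kappa h_0\le1/2$ such that
\[
\max\{1-hg_i,\ h(\lambda_1-\lambda_N)-1\}\le1-2\kappa h\qquad\text{on }\Gamma_r\text{ for }h\le h_0 .
\]
Replace $J(x(t_n))$ by $J(x_n)$ in (\ref{l2}), at a cost $Qhp_n$, and subtract (\ref{l3}). Apply (\ref{contr}) with $H=J(x_n)$, where $\rho\le Q(\gamma^{-1}+e^{-c\gamma t_n})$ by Lemma \ref{track}. For large $\gamma$ this gives
\[
q_{n+1}\le(1-\kappa h)\big(1+Qhe^{-chn}\big)q_n+Qhp_n+Qh^2\eta_i(t_n).
\]
The products $\pi_n=\prod_{m<n}(1+Qhe^{-chm})$ lie in an interval $[1,Q_2]$ that is independent of $h$ and $n$. Hence $\hat q_n=q_n/\pi_n$ satisfies
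\begin{equation}\label{qrec}
\hat q_{n+1}\le(1-\kappa h)\hat q_n+Q_1hp_n+Q_1h^2\eta_i(t_n),\qquad\hat q_0=0 .
\end{equation}

\emph{Step 3: the position error.} Take $i=k$. Subtracting the scheme from (\ref{l1}) gives
\[
p_{n+1}\le(1+\ell_n\tau)p_n+2Q_2\tau\|F(x_n)\|\hat q_n+Q\tau h\eta_k(t_n).
\]
Here $\ell_n=L$ is always allowed. If $T=\infty$, then (\ref{sink}) and Lemma \ref{track} allow $\ell_n=-\mu/2$ beyond a fixed time. For a constant $K>0$ put $U_n=p_n+K\gamma^{-1}\hat q_n$. The weight $\gamma^{-1}$ turns the coupling $Q_1hp_n$ in (\ref{qrec}) into a term of order $\tau p_n$:
\begin{equation}\label{Urec}
\begin{split}
U_{n+1}\le{}&\big(1+(\ell_n+KQ_1)\tau\big)p_n\\
&+\Big(1-\kappa h+\frac{2Q_2\|F(x_n)\|}{K}h\Big)\frac K\gamma\hat q_n+Q(1+K)\tau h\eta_k(t_n).
\end{split}
\end{equation}
Moreover $h\eta_k(t_n)=\tau e^{-ct_n}+h\varepsilon_ke^{-chn}$ and $\tau\le h$. For all small $c_1>0$ we therefore have
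\begin{equation}\label{sum}
\sum_{n\ge0}e^{c_1t_{n+1}}h\eta_k(t_n)\le Q .
\end{equation}

First choose $K$ so large that $2Q_2\max_{\Gamma_r}\|F\|\le\kappa K$. Then $U_{n+1}\le(1+Q\tau)U_n+Q\tau h\eta_k(t_n)$ and $U_0=0$. By (\ref{sum}), $p_n+\gamma^{-1}\hat q_n\le Q\tau$ on every fixed bounded interval. This proves (\ref{ex}) for $T<\infty$.

If $T=\infty$, use (\ref{Urec}) again with $K=\mu/(4Q_1)$. By (\ref{tr1}) there is a time $T_2$, independent of $\gamma$ and $\tau$, after which $\ell_n=-\mu/2$ is allowed and $2Q_2\|F(x_n)\|\le\kappa K/2$. For $\gamma\ge\mu/(2\kappa)$ we obtain
\[
U_{n+1}\le(1-\mu\tau/4)U_n+Q\tau h\eta_k(t_n),\qquad t_n\ge T_2 .
\]
At the first such index $U_n\le Q\tau$, by the preceding paragraph. Multiply by $e^{c_1t_{n+1}}$ with $c_1\le\mu/4$, sum over $n$, and use (\ref{sum}). This gives $U_n\le Q\tau e^{-c_1t_n}$, and hence (\ref{ex}).

\emph{Step 4: the projector errors.} For any $i\in\cI$, insert (\ref{ex}) in (\ref{qrec}), and reduce $c$ so that $c\le\kappa/2$. The sequence $\zeta_n=\tau e^{-c\tau n}+h\varepsilon_ie^{-chn}$ satisfies $\zeta_m\le e^{\kappa h(n-m)/2}\zeta_n$ for $m\le n$. Thus
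\[
q_n\le Qh\sum_{m<n}(1-\kappa h)^{n-1-m}\zeta_m\le Q\zeta_n,
\]
which is (\ref{eP}).
\end{proof}

When the first $k$ eigenvalues are simple, the projectors determine the directions up to sign.

\begin{corollary}\label{vec}
Suppose Assumptions A--C hold with $\cI=\{1,\dots,k\}$, and let $\varepsilon=\max_i\varepsilon_i$. For the values of $\gamma$, $\tau$ and $n$ allowed in Theorem \ref{main},
\[
\|x(t_n)-x_n\|+\sum_{i=1}^k\|v_i(t_n)-v_{i,n}\|\le Q(1+\gamma\varepsilon)\tau .
\]
In particular, if each $v_{i,0}$ is an eigenvector for $\lambda_i(x_0)$, the right-hand side is $Q\tau$.
\end{corollary}
\begin{proof}
As before we may assume $\gamma\ge\gamma_0$. Put $\zeta=\tau+h\varepsilon$. Unit vectors satisfy $\min_\pm\|v\pm w\|\le\|vv^\top-ww^\top\|_F$. Since $v_iv_i^\top=P_i-P_{i-1}$, estimate (\ref{eP}) gives $\min_\pm\|v_i(t_n)\pm v_{i,n}\|\le Q\zeta$.

By (\ref{b}), $\|b(V,H)\|_F\le Q\sum_{i\le k}\|G(P_i,H)\|_F$. Also, GS is Lipschitz on bounded subsets of $\{W:W^\top W\ge I\}$. So (\ref{res}) shows that the exact and the numerical directions move by at most $Q\zeta$ in one step. If $\zeta$ is below a fixed small constant, induction on $n$ shows that the minimum is always attained by the minus sign. Otherwise $\|v_i(t_n)-v_{i,n}\|\le2\le Q\zeta$.
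\end{proof}

\begin{remark}
For $\gamma=h_0/\tau$ and small $\tau$, estimate (\ref{tr1}) reads $\|x_n-\bar x(t_n)\|\le Q\tau$. Under Assumptions A--C, one explicit update of the directions per step therefore reproduces the exact-eigenvector pathway to first order.
\end{remark}

\section{Examples}
The following examples are analyzed exactly. All four satisfy Assumption A. Throughout, $1/\tau$ is an even integer, and superscripts in parentheses denote components.

\medskip
\textbf{Example 1: The threshold $2/D$ and the initial layer.}
Let $N=2$, $k=1$, $F(x)=Jx$ with $J=\operatorname{diag}(1,-1)$, and $x_0=e_1$. Write $v=(\cos\frac\varphi2,\sin\frac\varphi2)^\top$ with $0<\varphi_0<\pi/2$. Assumptions B and C and condition (\ref{close}) hold, and $2/D=1$. Identifying $\mathbb R^2$ with $\mathbb C$, we have
\begin{gather*}
\dot x=-e^{\mathrm i\varphi}x,\qquad\dot\varphi=-2\gamma\sin\varphi,\\
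x_{n+1}=(1-\tau e^{\mathrm i\varphi_n})x_n,\qquad\varphi_{n+1}=\varphi_n-2\arctan(h\sin\varphi_n).
\end{gather*}
Fix $h$ and let $\tau\to0$. At $t_n=1$,
\[
\ln\|x(1)\|=-1+O(\tau),\qquad\ln\|x_n\|=-1+\tau\sum_{m<n}(1-\cos\varphi_m)+O(\tau).
\]
If $h>1$ and $\cos\varphi_0=1/h$, then $\varphi_m=(-1)^m\varphi_0$. Hence $\|x_n\|\to e^{-1/h}$, and \emph{the error does not tend to zero}.

If $h=1$ and $\varphi_0$ is small, then $|\varphi_{m+1}|=|\varphi_m|-|\varphi_m|^3+O(|\varphi_m|^5)$. Thus $\varphi_{m+1}^{-2}-\varphi_m^{-2}\to2$ and $\varphi_m^2\sim1/(2m)$, so \emph{the error is at least $c\tau\ln(1/\tau)$}. The strict inequality $h_0<2/D$ therefore cannot be relaxed.

Finally let $h$ be small. In one step $\ln\tan(\varphi/2)$ decreases by $2h$ along the exact solution, and by $2h+2h^2\cos\varphi_n+O(h^3)$ along the scheme. At $n=\lceil1/h\rceil$ the projector error is therefore at least $c\gamma\tau$. The layer term in (\ref{eP}) has the correct size.

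\medskip
\textbf{Example 2: An exponential constant without the rank condition.}
Let $N=3$, $k=2$, $T=1$, $F(x)=Jx$ with $J=\operatorname{diag}(2,1,-1)$, and
\[
x_0=e_3,\qquad v_{1,0}=\tfrac1{\sqrt3}(1,-1,1)^\top,\qquad v_{2,0}=\tfrac1{\sqrt6}(1,-1,-2)^\top .
\]
Assumption B holds. Assumption C fails, because the initial plane contains $e_3$. We show that, for some $c>0$,
\begin{equation}\label{expo}
\max_{t_n\le1}\|x(t_n)-x_n\|\ge\tfrac1{10}\qquad\text{whenever }e^{-c\gamma}\le\gamma\tau\le c .
\end{equation}

Put $u=v_1\times v_2$, $a=v_2^\top Jv_1$, $\rho=u^\top Ju$ and $s=\gamma t$. Along the exact solution, $v_1$ and $u$ are positive multiples of $e^{sJ}v_{1,0}$ and $e^{-sJ}(1,1,0)^\top$. Hence $u^{(3)}=0$, $x(t)=e^te_3$, and
\[
a=u^\top(v_1\times Jv_1)=\big(3u^{(2)}v_1^{(1)}-2u^{(1)}v_1^{(2)}\big)v_1^{(3)}>0 .
\]
For one step of the scheme, expanding in the basis $v_1,v_2,u$ gives
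\[
\tilde v_1\times\tilde v_2=(1+h^2a^2)u-h(J-\rho I)u-h^2a\,u\times Ju .
\]
This vector has norm $1+O(h^2)$. So $z_n=u_n^{(3)}$ satisfies $z_0=0$ and
\[
z_{n+1}=\big(1+h(\rho_n+1)+O(h^2)\big)z_n+h^2a_nu_n^{(1)}u_n^{(2)}+O(h^4),\qquad\rho_n+1\ge2(1-z_n^2).
\]
As $h\to0$, the quotient $z_n/h$ converges on bounded intervals of $s=nh$ to the solution of
\[
\frac{dw}{ds}=(\rho+1)w+au^{(1)}u^{(2)},\qquad w(0)=0,
\]
with coefficients taken along the exact solution. The forcing is positive and $\rho+1\ge2$, so $w(s)\to\infty$.

For $z_n\ge0$ we also have $z_{n+1}\ge z_n+2h(1-z_n^2)z_n-Q_0h^2$ with a fixed $Q_0$. Since $w\to\infty$, there is a fixed $s_0$ such that $z_n\ge20Q_0h$ at $n=\lceil s_0/h\rceil$ for all small $h$. From then on $z_{n+1}\ge(1+h/10)z_n$ whenever $z_n\le0.95$, and otherwise $z_n$ decreases by at most $Q_0h^2$. Hence $z_n\ge0.9$ for all $nh\ge Q\ln(1/h)$. If $c$ in (\ref{expo}) is small, this includes all $t_n\ge1/2$.

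Suppose the position error stays below $1/10$. For $t_n\ge1/2$, the third component of the numerical velocity $(2u_nu_n^\top-I)Jx_n$ is then at most $-(2z_n^2-1)+0.2<0$. But the third component of $x(t)$ increases by $e-\sqrt e>1$ on $[1/2,1]$. This contradiction proves (\ref{expo}). Thus \emph{under Assumption A alone, the constant in (\ref{old}) must be allowed to grow exponentially with $\gamma$}.

\medskip
\textbf{Example 3: Loss of convergence after a crossing.}
Let $N=2$, $k=1$, $\xi=x^{(1)}$ and $E=\sin\xi-2\xi$. Then $F=(f(\xi),0)^\top$ with $f=2-\cos\xi$, and $J=\operatorname{diag}(\sin\xi,0)$. Take $x_0=-e_1$ and $v_0=(1,1)^\top/\sqrt2$. Theorem \ref{main} applies before the pathway (\ref{lim}) reaches $\xi=0$, where the gap closes. We show that \emph{for every fixed $h\in(0,1)$ the position error on $[0,3]$ does not tend to zero with $\tau$}.

With $z=\ln(v^{(2)}/v^{(1)})$ the dynamics reads $\dot\xi=f(\xi)\tanh z$, $\dot z=-\gamma f'(\xi)$. It conserves $f(\xi)^\gamma\cosh z$. Since $z(0)=0$, we have $|\xi(t)|\le1$ for all $t$ and $\gamma$. The scheme reads
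\[
\xi_{n+1}=\xi_n+\tau f(\xi_n)\tanh z_n,\qquad z_{n+1}=z_n+\ln\frac{1-h(v_n^{(1)})^2\sin\xi_n}{1+h(v_n^{(2)})^2\sin\xi_n}.
\]
For $t_n\le1/6$ we have $-1\le\xi_n\le-1/2$, and $z_n$ increases by at least $\frac h2\sin\frac12$ per step. So $z_n\ge\tau^{-1/2}$ from a time $O(\tau^{1/2})$ at least until time $1/6$. As long as this inequality persists, $v_n^{(1)}$ is exponentially small. Uniformly on this part of $[0,3]$ we then have $\xi_n=y(t_n)+o(1)$ and $\tau z_n=\sigma(t_n)+o(1)$, where
\[
\dot y=f(y),\quad y(0)=-1,\qquad\sigma(t)=-\int_{-1}^{y(t)}\frac{\ln(1+h\sin\xi)}{f(\xi)}\,d\xi .
\]
Since $\ln(1+a)<a$ for $a\ne0$, we have $\sigma>h\ln(f(-1)/f(y))\ge0$ while $-1<y\le1$. Hence $\sigma>0$ on an interval $(0,t_*]$ with $y(t_*)>1$, and we may take $t_*<3$ because $f\ge1$. For small $\tau$ the inequality $z_n\ge\tau^{-1/2}$ thus persists up to $t_*$. There the error is at least $y(t_*)-1-o(1)$.

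\medskip
\textbf{Example 4: Order reduction at a conical intersection.}
The gap may also close at an isolated point. We use an attracting singularity of the type found by Levitt and Ortner \cite{LO}, who identified the small stable cycle of the continuous dynamics that appears below. Let $N=2$, $k=1$, $\alpha=\pi/4$ and
\[
E=-x^{(1)}\cos\alpha-x^{(2)}\sin\alpha-\tfrac12x^{(1)}\|x\|^2\qquad\text{for }\|x\|\le1,
\]
extended smoothly with compact support. In the unit disc $g_1(x)=2\|x\|$. Take $v_0=e_1$ and $x_0=\delta e_1$ with a small fixed $\delta>0$. We show that \emph{for every fixed $h\in(0,1]$ and small $\tau$, the position error on $[0,3]$ is at least $c\sqrt{h\tau}$}.

In complex notation put $z=\sqrt\gamma\,x=\varrho e^{\mathrm i\vartheta}$, $w=v^2=e^{\mathrm i(\vartheta+\psi)}$ and $\sigma=\sqrt\gamma\,\tau$. The scheme becomes
\begin{equation}\label{cone}
z_{n+1}=z_n-\sigma w_n\big(e^{-\mathrm i\alpha}+O(\varrho_n^2/\gamma)\big),\qquad w_{n+1}=w_ne^{-2\mathrm i\arctan(\sigma\varrho_n\sin\psi_n)} .
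\end{equation}
Fix a large $R$. While $R\le\varrho_n\le\delta\sqrt\gamma$, we have $\sigma\varrho_n\le\delta$ and
\[
\psi_{n+1}=\psi_n-2\arctan(\sigma\varrho_n\sin\psi_n)+O(\sigma/\varrho_n).
\]
So the bound $|\psi_n|\le\pi/8$ is preserved, and $\varrho_{n+1}\le\varrho_n-\sigma/4$. The iterates therefore reach the set $\mathcal K=\{R-1\le\varrho\le R,\ |\psi|\le\pi/8\}$ before $t=1$.

Without its $O$-term, (\ref{cone}) commutes with rotations and induces a map of $(\varrho,\psi)$. With $\chi=\psi-\alpha$, this map is a smooth one-step method with step $\sigma$ for
\[
\varrho'=-\cos\chi,\qquad\psi'=-2\varrho\sin\psi+\varrho^{-1}\sin\chi .
\]
The function $W=\varrho e^{-\varrho^2\cos\alpha}\sin\chi$ is negative on $\mathcal K$, its negative sublevel sets are compact, and
\[
W'=-2\varrho^2e^{-\varrho^2\cos\alpha}\sin\alpha\cos^2\chi\le0 .
\]
By LaSalle's principle, $\mathcal K$ is attracted to the equilibrium $\chi=-\pi/2$, $\varrho_*=(2\cos\alpha)^{-1/2}$. The Jacobian there has trace $-2\varrho_*\sin\alpha$ and determinant $4\cos\alpha$. Near this point the induced map therefore contracts by a factor $1-c\sigma$ in a suitable norm. The omitted term is $O(\sigma/\gamma)$ per step. For large $\gamma$ the iterates thus enter this neighborhood $O(1/\sigma)$ steps after reaching $\mathcal K$, and for $t_n\ge2$ they lie within $O(1/\gamma)$ of the fixed point of the map.

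Let $\omega(\sigma)\sigma$ be the angle of rotation per step at this fixed point. Then
\[
\varrho(e^{\mathrm i\omega\sigma}-1)=-\sigma e^{\mathrm i\chi},\qquad\omega\sigma=-2\arctan(\sigma\varrho\sin\psi).
\]
The first equation gives $\chi=-\pi/2+\omega\sigma/2$ and $\varrho\omega=1+O(\sigma^2)$. The second then gives $\omega^2=2\cos(\alpha+\omega\sigma/2)+O(\sigma^2)$, so
\[
\omega(\sigma)=\omega(0)-\tfrac12\sigma\sin\alpha+O(\sigma^2).
\]
Between $t=2$ and $t=3$ the numerical angle $\vartheta$ advances by $\sqrt\gamma\,\omega(\sigma)+O(\gamma^{-1/2})$. All these bounds are uniform in $h\le1$, so they hold for the exact solution with $\sigma=0$. The two advances differ by $\frac12h\sin\alpha+o(1)$, and both positions have modulus $(\varrho_*+o(1))\gamma^{-1/2}$. At $t=2$ or at $t=3$ the error is therefore at least $ch\gamma^{-1/2}=c\sqrt{h\tau}$.

\section{Extension to generalized high-index saddle dynamics}
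Let $F$ be a general vector field with Jacobian $J$. The generalized dynamics of \cite{YYZ}, with a relaxation parameter, replaces the second equation of (\ref{sd}) by
\[
\frac{dv_i}{dt}=\gamma\Big((I-v_iv_i^\top)J(x)-\sum_{j<i}v_jv_j^\top\big(J(x)+J(x)^\top\big)\Big)v_i .
\]
This is again $dV/dt=\gamma\,b(V,J(x))$, and its Euler scheme is again $V_{n+1}=\Psi(V_n,hJ(x_n))$.

Order the eigenvalues by decreasing real part, and use their real parts in $g_i$ and in Assumption B. As before, $\Pi_i$ is the \emph{orthogonal} projector onto the invariant subspace of $\lambda_1,\dots,\lambda_i$. In the rank condition of Assumption C only, replace $\Pi_i(x_0)$ by the spectral projector onto this subspace.

\begin{theorem}
Under Assumptions A--C in this form, the conclusions of Theorem \ref{main} and Corollary \ref{vec} hold for the generalized dynamics with a sufficiently small $h_0>0$. The assertion about $2/D$ is excluded.
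\end{theorem}
\begin{proof}
Formulas (\ref{ric}), (\ref{incr}) and (\ref{cons}) do not use symmetry. Section 4 uses it only through the contraction derived from (\ref{contr}), Lemma \ref{frozen} and (\ref{sink}). We replace these in turn.

For $x\in\Gamma_r$ write $H=J(x)$, $\Pi=\Pi_i(x)$ and $\Pi^\perp=I-\Pi$. On symmetric matrices define
\[
\mathcal L_x\delta=M+M^\top+\Pi\delta\Pi+\Pi^\perp\delta\Pi^\perp,\qquad M=\Pi^\perp\delta\Pi H\Pi-\Pi^\perp H\Pi^\perp\delta\Pi .
\]
Since $\Pi^\perp H\Pi=0$, and the diagonal blocks of $\delta=P-\hat P$ are bounded as in Lemma \ref{geom}, we have $G(P,H)-G(\hat P,H)=-\mathcal L_x\delta+O(\rho\|\delta\|_F)$. The eigenvalues of $\mathcal L_x$ are $1$ and the differences $\lambda_j-\lambda_l$ with $j\le i<l$, so their real parts are at least $c$. The norms
\[
\|\delta\|_x^2=\int_0^\infty\|e^{-s\mathcal L_x}\delta\|_F^2\,ds
\]
are uniformly equivalent to $\|\cdot\|_F$. They satisfy $\|\delta\|_y\le(1+Q\|x-y\|)\|\delta\|_x$, because $\mathcal L_x$ is Lipschitz in $x$. For some $\kappa>0$ and small $h$ they also satisfy $\|\delta-h\mathcal L_x\delta\|_x\le(1-3\kappa h)\|\delta\|_x$. Thus (\ref{contr}) holds in $\|\cdot\|_x$ with the factor $1-3\kappa h+Qh\rho$. In the proof of Theorem \ref{main} we measure $q_n$ in $\|\cdot\|_{x_n}$. The change of norm costs a factor $1+Qh/\gamma$ per step, which is absorbed for large $\gamma$.

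Taking $\hat P=\Pi$ and using (\ref{cons}), we obtain
\[
\|P^+-\Pi\|_x\le\big(1-3\kappa h+Qh\|P-\Pi\|+Qh^2\big)\|P-\Pi\|_x .
\]
For small $r$ and $h_0$ this proves (\ref{fr}) under the first alternative of Lemma \ref{frozen}. By the rank condition, $e^{sJ(x_0)}$ carries the initial span towards the range of $\Pi_i(x_0)$. For small $h_0$ the iterates from $(x_0,V_0)$ therefore enter the $r$-neighborhood of $\Pi_i(x_0)$ at a bounded value of $mh$. This gives the second alternative.

Finally, in an orthonormal basis adapted to $\Pi_k(x_*)$, the matrix $A_*$ is block triangular with eigenvalues $-\lambda_1,\dots,-\lambda_k,\lambda_{k+1},\dots,\lambda_N$. All have negative real part. Hence (\ref{sink}) holds for some $\mu>0$ and small $\tau$ in the norm $(\int_0^\infty\|e^{sA_*}y\|^2ds)^{1/2}$. When $T=\infty$ we measure differences of positions in this norm. The arguments of Section 4 then apply with different constants.
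\end{proof}

\section{Conclusions}
Under a spectral gap, a rank condition on the initial directions and a bound on $\gamma\tau$, the Euler scheme computes the HiSD pathway to first order however fast the directions relax. If the exact-eigenvector pathway ends at a nondegenerate index-$k$ saddle point and $\gamma$ is large, the error bound is also uniform in time and decays exponentially. The examples show that the gap and the rank condition cannot be omitted, and that the bound on $\gamma\tau$ cannot in general reach $2/D$.

Several questions remain open. For $k\ge2$ and initial directions that violate (\ref{close}), we have not determined the largest admissible $h_0$. We have not tracked the dependence of the constants on the gap or on the index. Example 4 gives only a lower bound, and it would be useful to know for which conical intersections a uniform estimate of order $1/2$ holds.

\end{document}
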